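# Regression level set estimation — the limits of region growing in the fixed design case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang (2006) proposed to compute excess mass estimates of a regression level set by growing a region through overlapping "tiny sets" whose mean response exceeds the level. We study how much accuracy can be gained by choosing their sizes and shapes. The design is a regular grid of $n$ points in dimension $d\ge2$ and the errors are Gaussian. The level set is connected with smooth boundary, and the regression function leaves the level like the power $1/r$ of the distance to that boundary. The tiny sets are connected, have vanishing diameter, and form a family invariant under the lattice symmetries.

If their diameters occupy boundedly many dyadic scales, the error is at least of order $h+s^{-r/2}$, where $h$ is the largest diameter and $s$ the largest number of points. The best rate is then $n^{-r/(2+dr)}$, and cubes attain it. This is polynomially slower than Wang's rate for the excess mass estimator over a VC-class. The lower bound $n^{-r/(2+dr)}$ holds without the restriction on scales in two cases: in the plane, even after holes are filled, and in every dimension $d\ge 2$ for an explicit discontinuous regression function whose level set is a ball.

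*Key words:* Excess mass; Region growing; Lower bound; Percolation; Image segmentation.

*MSC:* 62G05, 62H35, 60K35

## 1 Introduction

A noisy digital image is a regression with fixed design. Let $d\ge2$ and $n=N^d$. At each pixel $x\in\{1,\dots,N\}^d$ one observes

$$Y_x=m(x/N)+\sigma\varepsilon_x, \tag{1.1}$$

where $\sigma>0$ and the $\varepsilon_x$ are independent standard normal variables. The target is the level set $C(\lambda)=\overline{\{m>\lambda\}}$. The error is $d_F(C,C')=F(C\,\Delta\, C')$, where $F$ is Lebesgue measure and a pixel $x$ is identified with the cell $(x-[0,1)^d)/N$.

The excess mass method of Hartigan [6] and of Müller and Sawitzki [10] was carried over to regression in [12] and to fixed designs by Wang [17]. When $C(\lambda)$ lies in a given VC-class and $F\{|m-\lambda|<\eta\}=O(\eta^r)$, Theorem 3.4 of [17] states the rate

$$n^{-r/(2+3r/2)+\epsilon}\qquad\text{for every }\epsilon>0. \tag{1.2}$$

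For computation, Section 5 of [17] uses a form of seeded region growing [1] suggested by Walther's rolling ball method [16]. Starting at the largest response, it repeatedly adjoins every tiny set that meets the current region and has mean response above $\lambda$. The user chooses the size and shape of the tiny sets so as to balance bias against variance. No rate is given for this algorithm, and one may ask whether a good choice achieves (1.2).

Under the assumptions below, no choice does, even when $C(\lambda)$ is a ball. The difficulty is to treat all shapes at once. Small cubes leave holes just inside the boundary. But if the tiny sets are sparse or come in many orientations, a pixel belongs to many nearly independent tiny sets, and the holes disappear. Our main lemma shows that, at any one scale, a family which removes the holes must percolate across the boundary.

The rate $n^{-r/(2+dr)}$ that we obtain is familiar from minimax theory for density level sets with rough boundaries [15] and for plug-in estimators [13]. The lower bounds there concern the worst member of a large class. Ours hold at a fixed function whose level set may be a ball, a case in which excess mass estimators for densities have cube root behavior [3]. Percolation was used for detection in noisy images in [2,9]. The closest result on locating a boundary is Nolin's [11], which determines the width exponent of the front of independent site percolation in a gradient. We know of no earlier lower bound that is uniform over the shapes of the tiny sets.

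Section 2 gives the bias–variance bound and the best rate. Section 3 treats tiny sets of unrestricted scales, hole filling and other thresholds. All proofs are in the appendix. We end this section with the definitions and assumptions.

**The regression function:** Let $\rho$ be the signed Euclidean distance to $\partial C(\lambda)$, positive inside. For a pixel $x$ we write $\rho(x)$ for $\rho(x/N)$.

**Assumption 1** *The set $C(\lambda)\subset(0,1)^d$ is the closure of a nonempty connected open set with $C^2$ boundary. The function $m-\lambda$ has the sign of $\rho$, and for some $r>0$ and $b\ge1$,*

$$b^{-1}|\rho|^{1/r}\le|m-\lambda|\le b|\rho|^{1/r}\quad\text{on }[0,1]^d .$$

This implies $F\{|m-\lambda|<\eta\}=O(\eta^r)$. The value $r=1$ corresponds to a nonvanishing gradient on the boundary. The two-valued image simulated in [17] is not covered.

**Region growing:** Write $\|\cdot\|$ for the maximum norm and $B(j)=[-j,j]^d$. Diameters refer to this norm, and connectedness in $\mathbb Z^d$ refers to nearest neighbors. The tiny sets form a nonrandom family $\mathcal S=\mathcal S_n$, which may be chosen with knowledge of $m$ and $\sigma$. Put

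$$h=N^{-1}\max_{S\in\mathcal S}\operatorname{diam}S,\qquad s=\max_{S\in\mathcal S}|S|.$$

**Assumption 2** *$\mathcal S$ is a nonempty family of connected subsets of $\mathbb Z^d$, each with at least two points. It is invariant under translations and under permutations and sign changes of the coordinates. Moreover, $h\to0$.*

**Definition 1.1** *A tiny set contained in the grid is* accepted *if the mean of $Y$ over it exceeds $\lambda$. A nearest-neighbor edge is* open *if some accepted set contains both its endpoints. A* cluster *is a connected component of the graph of open edges.*

Two distinct pixels lie in the same cluster exactly when a chain of successively overlapping accepted sets joins them. Hence the algorithm, which examines all tiny sets containing each point reached, returns the cluster of its seed. In the lower bounds, $\Gamma_n$ denotes a cluster selected by any rule, including one that uses the true level set.

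## 2 Rates of Convergence

### 2.1 Lower bound

The *number of scales* of $\mathcal S$ is the number of values taken by $\lfloor\log_2\operatorname{diam}S\rfloor$, $S\in\mathcal S$.

**Theorem 2.1** *Suppose Assumptions 1 and 2 hold and $\mathcal S$ has at most $J$ scales. There is $c>0$, depending only on $d,m,\lambda,\sigma,J$, such that for all large $n$*

$$P\{d_F(\Gamma_n,C(\lambda))\ge c\,(h+s^{-r/2})\}\ge c .$$

**Remarks:** a) The number of shapes is not restricted. The tiny sets of [17] consist of a pixel and its $s-1$ closest neighbors. If ties are broken in all possible ways and $2\le s=o(n)$, they satisfy Assumption 2 and have at most two scales. For fixed $s$ the algorithm is therefore inconsistent under Assumption 1.

b) The proof also applies to any union of clusters that each have more than one pixel. Growing such regions from further seeds does not help.

The theorem rests on a statement about pure noise. Extend $\varepsilon$ to all of $\mathbb Z^d$, put $Z(S)=|S|^{-1/2}\sum_{x\in S}\varepsilon_x$, and call $S$ *high* if $Z(S)>1$.

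**Lemma 2.1 (Holes or leaks)** *There are $p>0$ and $Q\ge1$, depending only on $d$, with the following property. Let $D\ge1$ be an integer. Let $\mathcal T$ be a nonempty family of connected sets with diameters in $[D,2D)$, invariant as in Assumption 2. Then at least one of the following holds.*

*(a) $P\{Z(S)\le-1\text{ for all }S\in\mathcal T\text{ containing }0\}\ge p$.*

*(b) There is an integer $1\le\ell\le QD$ such that, for every integer $k\ge1$, with probability at least $1/2$ a chain of high members of $\mathcal T$ inside $B(2k\ell)$ joins $0$ to $k\ell e_1$.*

### 2.2 The best choice of tiny sets

**Theorem 2.2** *Suppose Assumption 1 holds. Let $\mathcal S$ consist of all lattice cubes with $s$ points, where $s/\log n\to\infty$ and $s/n\to0$. Let $\Gamma_n$ be the cluster of the largest response. Then*

$$d_F(\Gamma_n,C(\lambda))=O_P(h+s^{-r/2}).$$

For every family we have $s\le(2Nh)^d$, and hence

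$$h+s^{-r/2}\ge\tfrac12(s/n)^{1/d}+s^{-r/2}\ge\tfrac12\,n^{-r/(2+dr)}. \tag{2.1}$$

The two theorems therefore give the following result.

**Corollary 2.1** *Under the conditions of Theorem 2.1, for some $c>0$ and all large $n$,*

$$P\{d_F(\Gamma_n,C(\lambda))\ge c\,n^{-r/(2+dr)}\}\ge c. \tag{2.2}$$

*Cubes with $s\asymp n^{2/(2+dr)}$, grown from the largest response, have error $O_P(n^{-r/(2+dr)})$.*

**Example:** Let $C(\lambda)$ be a ball and $r=1$. Then (1.2) is $n^{-2/7+\epsilon}$ in every dimension. The best rate for region growing in Corollary 2.1 is $n^{-1/(d+2)}$, which is $n^{-1/4}$ in the plane.

## 3 Tiny Sets of Unrestricted Scales

### 3.1 The plane

Three modifications suggest themselves: mixing many scales, filling the holes, and moving the acceptance threshold away from $\lambda$ to stop the leaks. For $d=2$, let $\Gamma_n^+$ be the union of $\Gamma_n$ and the finite components of $\mathbb Z^2\setminus\Gamma_n$.

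**Theorem 3.1** *There is an absolute constant $a\in(0,1/2]$ with the following property. Let $d=2$, suppose Assumptions 1 and 2 hold, and put*

$$t_n=(nh^a)^{-r/(2+(2-a)r)} .$$

*There is $c>0$, depending only on $m,\lambda,\sigma$, such that for $\widehat C=\Gamma_n$ and for $\widehat C=\Gamma_n^+$, and for all large $n$,*

$$P\{d_F(\widehat C,C(\lambda))\ge c\,(h+t_n)\}\ge c .$$

*If $h\le n^{-r/(2+2r)}$, this remains true when the threshold $\lambda$ in Definition 1.1 is replaced by any nonrandom $\lambda_n$.*

The quantity $t_n$ decreases in $h$ and equals $h$ at $h=n^{-r/(2+2r)}$. So (2.2) holds in the plane for any number of scales, with or without filling. The theorem also shows that choosing $h$ too small by a power of $n$ costs a power of $n$, whatever the shapes and the threshold.

**Remark:** The proof combines the general crossing theorem of Köhler-Schindler and Tassion [8] with a change of measure in the spirit of [4]. The idea of paying relative entropy only for the pixels seen by an exploration is taken from Dewan and Muirhead [5]. We do not determine the best $a$. For $r=1$ and $h\asymp1/N$, the value $a=1/2$ would give $t_n\asymp N^{-3/7}$, the exponent of the relative front width in [11].

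### 3.2 An example in every dimension

For $d\ge3$ we do not know whether (2.2) holds for every function satisfying Assumption 1 when the number of scales is unbounded. It does hold for the following function, which still satisfies the margin condition behind (1.2). Let $C(\lambda)$ be the ball of radius $1/4$ centered in the unit cube, and put

$$m(u)=\lambda+\operatorname{sgn}(\rho(u))\,|\rho(u)|^{1/r}+M\,\mathbf 1\{\rho(u)>0,\ u_1>1/2\}. \tag{3.1}$$

**Theorem 3.2** *Let $d\ge2$ and $r,\sigma>0$. There are $M,c>0$ such that, for the function (3.1) and every sequence of families satisfying Assumption 2, inequality (2.2) holds for all large $n$.*

## 4 Appendix

The letters $c$ and $A$ denote small and large positive constants that may change from line to line. They never depend on $n$ or on the tiny sets, except through $J$. We say that the error is *at least of order $t$* if it is at least $ct$ with probability at least $c$. We use Harris's inequality, which says that increasing events of independent variables are positively correlated. We also use the fact that a $[0,1]$-valued variable with mean at least $p$ is at least $p/2$ with probability at least $p/2$.

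Fix $0<\alpha\le1/(12\sqrt d)$ with $2b^2(12\alpha)^{1/r}\le1$. For a unit vector $e$, let $u_e$ maximize $\langle u,e\rangle$ over $C(\lambda)$, so that $\nabla\rho(u_e)=-e$. There is $\kappa>0$, independent of $e$, such that the ball of radius $2\kappa$ about $u_e$ lies in $(0,1)^d$ and $|\nabla\rho+e|\le\alpha$ on it. Let $t_0>0$ be a constant that is small compared with $\kappa$. In particular, we take it so that $\{|\rho|\le2t_0\}$ lies in $(0,1)^d$ and $\rho$ is $C^1$ there.

For $0\ne w\in\mathbb Z^d$, put $t=|w|/N$, $e=w/|w|$ and

$$W(w)=\{x:\ |x/N-u_e|\le\kappa,\ \ -2\alpha t\le\rho(x)\le-\alpha t\}.$$

**Lemma 4.1** *Let $t\le t_0$ and $|w|\to\infty$. Suppose that for each $x\in W(w)$, with probability at least $c$, a random set of pixels contains both or neither of $x$ and $x-w$. Then its error is at least of order $t$.*

**Proof:** The layer defining $W(w)$ has volume at least $ct$ and thickness much larger than $1/N$, so $|W(w)|\ge cnt$. For $x\in W(w)$ we have $\rho(x-w)\ge(1-3\alpha)t$. Thus the cell of $x$ is outside $C(\lambda)$, the cell of $x-w$ is inside, and the pairs $\{x,x-w\}$ are disjoint. Each pair whose members are treated alike adds $1/n$ to the error. The expected proportion of such pairs is at least $c$. $\diamondsuit$

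**Lemma 4.2** *Under Assumptions 1 and 2, if $Nh\to\infty$, then any union of clusters has error at least of order $h$.*

**Proof:** Take $S\in\mathcal S$ of diameter $Nh$, and two of its points $x_0$ and $x_0-w$ at maximal Euclidean distance. Then $h\le t\le\sqrt d\,h$, and $0\le\langle x_0-y,e\rangle\le|w|$ for $y\in S$. After exchanging the two points if necessary, at least half of the $y\in S$ satisfy $\langle x_0-y,e\rangle\ge|w|/2$.

Translate $S$ so that $x_0=x\in W(w)$. Then $\rho\ge-3\alpha t$ on $S$, and $\rho\ge t/4$ on at least half of $S$. The mean of $m-\lambda$ over $S$ is therefore at least

$$\tfrac12b^{-1}(t/4)^{1/r}-b(3\alpha t)^{1/r}\ge0 .$$

So $S$ is accepted with probability at least $1/2$, and then $x$ and $x-w$ are in one cluster. Apply Lemma 4.1. $\diamondsuit$

The next lemma is the classical Peierls estimate.

**Lemma 4.3** *Suppose each edge of $\{0,\dots,k\}^2$ is closed with probability at most $\zeta$, and any edges at mutual distances greater than $2$ have independent states. Then $(0,0)$ and $(k,0)$ are joined by an open path in this square with probability at least $1-A\zeta^c$, where $A$ and $c$ are absolute.*

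**Proof:** If they are not joined, a self-avoiding dual path of closed edges runs from the bottom side to another side. If it has $j$ edges, it starts within distance $j$ of one of the two corners. There are at most $2j3^j$ such paths, and each contains at least $cj$ edges with independent states. For small $\zeta$, sum $2j3^j\zeta^{cj}$ over $j\ge1$. For other $\zeta$ the bound is trivial. $\diamondsuit$

Put $\varphi_S=|S|^{-1/2}\mathbf 1_S$. The correlation of $Z(S)$ and $Z(S')$ is $\operatorname{cor}(S,S')=|S\cap S'|/\sqrt{|S||S'|}$. Since $|S'|\ge|S\cap S'|$,

$$|S\cap S'|\ge\operatorname{cor}(S,S')^2\,|S|. \tag{4.1}$$

**Lemma 4.4** *For $\delta,\zeta>0$ and an integer $L\ge1$, there is an integer $K$ with the following property. Let $D\ge1$, let $S_1,\dots,S_K\subset B(2D)$ have pairwise correlations at most $1-\delta$, and let $v\in\mathbb Z^d$ satisfy $\|v\|\ge D/L$. Then with probability at least $1-\zeta$ there is an $i$ such that both $S_i$ and $S_i+v$ are high.*

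**Proof:** Put $X_i=(Z(S_i),Z(S_i+v))$ and let $T$ denote translation by $v$. For $i\neq j$, the function $\psi=\varphi_{S_i}-\varphi_{S_j}$ has $\|\psi\|_2^2\ge2\delta$, and its support is disjoint from that of $T^{5L}\psi$. Telescoping gives

$$\sqrt2\,\|\psi\|_2=\|\psi-(\pm T)^{5L}\psi\|_2\le5L\,\|\psi\mp T\psi\|_2 .$$

The covariance matrix of $X_i-X_j$ has eigenvalues $\frac12\|\psi\pm T\psi\|_2^2$. Both are therefore at least $2\delta/(5L)^2$.

Suppose there is a counterexample for every $K$. By Ramsey's theorem and compactness, we can extract subcollections of sizes tending to infinity on which $\operatorname{Cov}(X_i,X_i)\to\Sigma_0$ and $\operatorname{Cov}(X_i,X_j)\to\Sigma_1$, uniformly in $i<j$. These limits define an infinite centered Gaussian sequence, all of whose subsequences have the same law. By Ryll-Nardzewski's theorem [7, Theorem 1.1], such a sequence is exchangeable. Hence $\Sigma_1$ is symmetric. It is nonnegative definite because it is the limiting covariance of the averages.

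The sequence thus has the law of $(\xi+\xi_i)_{i\ge1}$, with independent $\xi\sim N(0,\Sigma_1)$ and $\xi_i\sim N(0,\Sigma_0-\Sigma_1)$. By the eigenvalue bound, $\Sigma_0-\Sigma_1$ is nonsingular. So almost surely some term lies in $(1,\infty)^2$. For some $k$, one of the first $k$ terms does so with probability greater than $1-\zeta$. This event is open, so by weak convergence the same holds for the extracted subcollections from some point on. This is a contradiction. $\diamondsuit$

**Proof of Lemma 2.1:** Fix $\gamma>0$ so that the failure probability in Lemma 4.3 is at most $1/2$ when $\zeta=2\gamma$. Call $(v,q)$ a *link* if $0<\|v\|<2D$, $q$ is a positive integer, and with probability at least $1-\gamma/q$ a chain of high sets inside $B(q\|v\|)$ joins $0$ to $v$.

*Step 1: a link with bounded $q$ implies (b).* By symmetry assume $v_1=\|v\|$. Following the link $v$ by the link $(v_1,-v_2,\dots,-v_d)$ joins $0$ to $2\|v\|e_1$. Repeat this $q$ times and put $\ell=2q\|v\|\le4qD$. With probability at least $1-2\gamma$, the points $0$ and $\ell e_1$ are joined by high sets within distance $\ell$ of the segment between them. The same holds in direction $e_2$ and for all translates. Lemma 4.3, applied to the lattice spanned by $\ell e_1$ and $\ell e_2$, gives (b).

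It remains to show that (a) holds or there is a link with $q$ bounded by a constant. Let $\mathcal T_0$ consist of the members of $\mathcal T$ that contain $0$. Let $K(\delta,L)$ be the integer from Lemma 4.4 with $\zeta=\gamma/(4L)$. If $v\in S-S$, then $S$ and $S+v$ overlap. Hence:

$(*)$ If $K(\delta,L)$ members of $\mathcal T_0$ have pairwise correlations at most $1-\delta$, and their difference sets contain a common $v$ with $\|v\|\ge D/L$, then $(v,4L)$ is a link.

*Step 2: many unlike shapes give a link.* For $\eta\in(0,1)$, call $S$ and $S'$ *unlike* if $\operatorname{cor}(S,S'+z)\le\eta$ for all $z$. We choose $\eta$ and $K_1$ so that any $K_1$ pairwise unlike sets $S_1,\dots,S_{K_1}\in\mathcal T$ give a link.

Translate $S_i$ so that it contains $0$ and a point $v_i$ with $\|v_i\|\ge D$. Take also $S_*\in\mathcal T_0$ containing a point $v$ with $\|v\|\ge D$. For each $i$ form a ladder with

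$$\text{rails }\ S_i+jv_i,\ \ S_i+jv_i+v\quad(0\le j<2k),\qquad\text{rungs }\ S_*+2jv_i\quad(1\le j\le k).$$

Let $R_i$ be the event that all its rails are high, and $G_i$ the event that some rung is high. On $R_i\cap G_i$, the points $0$ and $v$ are joined inside $B((4k+2)\|v\|)$.

Put $\pi_1=P\{N(0,1)>1\}$. The rungs of one ladder are disjoint, so $P(G_i^c)=\beta:=(1-\pi_1)^k$. Fix $k$ with $3\beta\le\gamma/(4k+2)$. By Harris's inequality,

$$P(R_i)\ge\pi_1^{4k},\qquad P(R_i\setminus G_i)\le\beta P(R_i).$$

The probability that $8k$ jointly Gaussian standard variables all exceed $1$ is a uniformly continuous function of their correlation matrix. Thus for $i\ne j$ the covariance of $\mathbf 1_{R_i}$ and $\mathbf 1_{R_j}$ tends to zero uniformly as $\eta\to0$. Put $V=\sum_i\mathbf 1_{R_i}$ and $V'=\sum_i\mathbf 1_{R_i\setminus G_i}$. For $\eta$ small and $K_1$ large, Chebyshev's inequality gives $P\{V\le EV/2\}\le\beta$. Markov's inequality gives $P\{V'\ge EV/2\}\le2\beta$. Hence $V>V'$ with probability at least $1-3\beta$, and $(v,4k+2)$ is a link.

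*Step 3: a concentrated set gives a link.* Put $\mu=\eta^4/2$ and fix an integer $L\ge6K(\mu/2,1)/\mu$. If $D<L$, then $\mathcal T_0$ has boundedly many members and (a) follows from Harris's inequality. So let $D\ge L$.

Call $S\in\mathcal T$ *concentrated* if some box $U=\{y:\|y-z\|<D/L\}$ contains at least $\mu|S|$ of its points. Suppose $S$ is concentrated. Being connected with diameter at least $D$, it contains at least $L/3$ points $y_i$ at mutual distances at least $2D/L$. The sets $S-y_i$ belong to $\mathcal T_0$, and the boxes $U-y_i$ are disjoint.

If $\operatorname{cor}(S-y_i,S-y_j)>1-\mu/2$, then $S-y_i$ has at least $\mu|S|/2$ points in $U-y_j$. For a given $i$ this happens for at most $2/\mu$ indices $j$, including $j=i$. Greedy selection gives at least $\mu L/6\ge K(\mu/2,1)$ translates with pairwise correlations at most $1-\mu/2$. Their common difference set contains a vector of norm at least $D$, so $(*)$ gives a link. From now on assume that no member of $\mathcal T$ is concentrated.

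*Step 4: many separated sets give a link.* Put $\Delta=\lceil K(0.1,L)/\mu\rceil$. Suppose $\mathcal T_0$ has $K_1\Delta$ members with pairwise correlations at most $0.9$. Call two of them neighbors if they are not unlike. If each has fewer than $\Delta$ neighbors, then $K_1$ of them are pairwise unlike and Step 2 applies.

Otherwise some $S$ has neighbors $S_1,\dots,S_\Delta$. By (4.1), a translate $S_i+z_i$ contains at least $\eta^2|S|$ points of $S$. Draw $y,y'$ independently and uniformly from $S$. Both lie in $S_i+z_i$ with probability at least $2\mu$. Since $S$ is not concentrated, $\|y-y'\|<D/L$ with probability less than $\mu$. So some pair with $\|y-y'\|\ge D/L$ lies in at least $\mu\Delta$ of the sets $S_i+z_i$. Apply $(*)$ to the corresponding $S_i$ with $v=y-y'$.

*Step 5: the remaining case.* Now a maximal subfamily of $\mathcal T_0$ with pairwise correlations at most $0.9$ has fewer than $K_1\Delta$ members. Hence $\mathcal T_0$ is a union of fewer than $K_1\Delta$ classes $\mathcal P$, each with a center $S_0\in\mathcal T_0$ whose correlation with every member of $\mathcal P$ exceeds $0.9$. Let $H$ be a large constant.

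Suppose some class has $P\{\max_{\mathcal P}Z>H\}>1/2$. By (4.1), each of its members contains at least $0.81|S_0|$ points of $S_0$. Since $\mu\le1/2$, at least $0.3|S_0|$ of those points have norm at least $D/L$. Averaging over $S_0$ yields $v\in S_0$ with $\|v\|\ge D/L$ and

$$P\bigl\{\max\{Z(S):S\in\mathcal P,\ v\in S\}>H\bigr\}\ge0.15 .$$

This maximum is a $1$-Lipschitz function of $\varepsilon$. By Gaussian concentration it exceeds $1$ with probability at least $1-\gamma/(2L)$, once $H$ is large in terms of $\gamma$ and $L$. Then $(v,2L)$ is a link.

Otherwise every class has $P\{\max_{\mathcal P}Z\le H\}\ge1/2$. Subtracting $2(H+1)\varphi_{S_0}$ from $\varepsilon$ lowers every $Z(S)$, $S\in\mathcal P$, by at least $H+1$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of this shift, gives

$$P\{\max_{\mathcal P}Z\le-1\}\ge\tfrac14e^{-4(H+1)^2}.$$

Harris's inequality over the classes now gives (a). $\diamondsuit$

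**Proof of Theorem 2.1:** Put $\tau=\min\{t_0,(\sigma/b)^r\}\,s^{-r/2}$. On the band $\{|\rho|\le\tau\}$ we have $\sqrt s\,|m-\lambda|\le\sigma$. A tiny set in this band is therefore accepted if it is high, and rejected if $Z(S)\le-1$.

By (2.1), $N(h+\tau)\to\infty$. If $h\ge\tau/(6\sqrt d\,Q)$, the assertion follows from Lemma 4.2. Otherwise $N\tau\to\infty$, and it suffices to show that the error is at least of order $\tau$. Apply Lemma 2.1 to each scale of $\mathcal S$.

Suppose (a) holds for every scale. There are at least $cn\tau$ pixels with $\tau/4\le\rho\le\tau/2$, and all tiny sets containing them lie in the band. By Harris's inequality, each of these pixels belongs to no accepted set with probability at least $p^J$. A cluster contains at most one such uncovered pixel, so the assertion follows.

Suppose (b) holds for some scale. Since $\ell/N\le Qh<\tau/(6\sqrt d)$, we can choose $k$ with $\tau/(6\sqrt d)\le k\ell/N\le\tau/(3\sqrt d)$. Put $w=k\ell e_1$. For $x\in W(w)$ the box $x-w+B(2k\ell)$ lies in the band. Hence $x-w$ and $x$ are in one cluster with probability at least $1/2$. Apply Lemma 4.1. $\diamondsuit$

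**Proof of Theorem 2.2:** Put $\tau=h+s^{-r/2}$ and $g(\delta)=A\exp\{-c(\delta/\tau)^{2/r}\}$. Decrease $t_0$ so that three conditions hold: $\{\rho\ge t_0\}$ is connected; $m\ge\lambda+2bt_0^{1/r}$ on some ball; and, within $\{|\rho|\le 2t_0\}$, the gradient of $\rho$ varies by at most $1/(2\sqrt d)$ over distance $t_0$.

Since $s/\log n\to\infty$, with probability tending to one all cubes in $\{\rho\ge t_0/2\}$ are accepted. All pixels with $\rho\ge t_0$ then lie in one cluster. The maximum of between $cn$ and $n$ independent standard normal variables is $\sqrt{2\log n}+o_P(1)$, and $m\le\lambda+bt_0^{1/r}$ on $\{\rho<t_0\}$. So with probability tending to one the seed has $\rho\ge t_0$, and this cluster is $\Gamma_n$.

Let $\rho(x)=-\delta$ with $\delta\ge A\tau$. An accepted cube containing $x$ must have $Z(S)\ge c(\delta/\tau)^{1/r}$. The sum of $\varepsilon$ over any cube containing $x$ is a signed sum of $2^d$ rectangular partial sums in one box of at most $2^ds$ points. Lévy's maximal inequality, applied in each coordinate, shows that $x$ lies in an accepted cube with probability at most $g(\delta)$.

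Let $\rho(x)=\delta$ with $A\tau\le\delta<t_0$. In some signed coordinate direction, $\rho$ increases at rate at least $1/(2\sqrt d)$ over distance $\delta/4$ from $x/N$. Take a coordinate square with a corner at $x/N$ and one side in that direction, whose side length is a multiple of $h$ in $[\delta/8,\delta/4]$. Subdivide it with mesh $h$, and assign to each edge a tiny cube containing it. These cubes lie in $\{\rho\ge\delta/2\}$, so each is rejected with probability at most $g(\delta)$.

By Lemma 4.3, after a change of the constants in $g$, the pixel $x$ is joined to a specified pixel with $\rho\ge(1+1/(16\sqrt d))\delta$, except with probability $g(\delta)$. Iterate and sum over the geometrically increasing depths. It follows that $x$ is joined to $\{\rho\ge t_0\}$ except with probability $g(\delta)$, again with new constants.

For $\delta\ge\tau$, at most $An\delta$ pixels have $|\rho|\le\delta$. Thus the expected number of pixels that are outside and covered, or inside and not joined to $\{\rho\ge t_0\}$, is $O(n\tau)$. The cells meeting $\partial C(\lambda)$ have total volume $O(1/N)=O(\tau)$. Markov's inequality completes the proof. $\diamondsuit$

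In the remaining proofs, $P_0$ is the law of the responses $Y_x=\lambda+\sigma\varepsilon_x$, $x\in\mathbb Z^d$. Suppose the relative entropy of $P_0$ with respect to a law $P$ is at most $A$ on a $\sigma$-field containing an event $E$. Restricting to the partition $\{E,E^c\}$ gives $P_0(E)\log(1/P(E))\le A+\log2$, and so

$$P(E)\ge\exp\{-(A+1)/P_0(E)\}. \tag{4.2}$$

**Proof of Theorem 3.1:** Both $\Gamma_n$ and $\Gamma_n^+$ are unions of clusters. If $h>n^{-r/(2+2r)}$, then $h>t_n$ and Lemma 4.2 applies. Assume therefore that $h\le n^{-r/(2+2r)}\le t_n$, and allow any threshold $\lambda_n$. Put $D=Nh$ and $R=\lceil Nt_n\rceil$. Then $D\le R$, $R\to\infty$ and $R/N\to0$.

*Step 1: circuits.* Under $P_0$ the open edges form a positively associated process that is invariant under the symmetries of $\mathbb Z^2$. The same is true of the duals of the closed edges. Theorem 1 of [8] states that for each $\theta\ge1$ there is an increasing homeomorphism $\psi_\theta$ of $[0,1]$, the same for all such processes and all $k$, with this property: if $[-\theta k,\theta k]\times[-k,k]$ is crossed the short way with probability $p$, it is crossed the long way with probability at least $\psi_\theta(p)$.

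Let $O_j$ be the event that an open circuit in $B(3j)\setminus B(j)$ surrounds $B(j)$, and let $O_j^*$ be the same event for a closed dual circuit. By duality, a square has an open crossing with probability at least $1/2$, or a closed dual crossing with probability at least $1/2$. Apply the quoted theorem with $\theta=8$ and $k=\lfloor j/2\rfloor$, and then Harris's inequality to four rectangles. This gives an absolute $p_0>0$ such that

$$\max\{P_0(O_j),P_0(O_j^*)\}\ge p_0,\qquad j\ge10. \tag{4.3}$$

Put $R'=\sqrt{DR}$ and consider the values $j=10\cdot4^iD$, $i\ge0$, with $3j<R'$. Their annuli depend on disjoint sets of responses. One type of circuit has probability at least $p_0$ in at least half of these annuli. Call the other type *rare*. Each such circuit blocks the paths of rare type, so for an absolute $a\in(0,1/2]$,

$$P_0\{\text{a rare path leads from }B(10D)\text{ out of }B(R')\}\le A(D/R)^a. \tag{4.4}$$

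*Step 2: an event that forces an error.* Put $w=Re_1$, fix $x\in W(w)$, and center all boxes at $x$. For $y\in\{x,x-w\}$, let $E_y$ be the event that an open path joins $y$ to distance $5R$ from $y$.

Replace $\widehat C$ by the empty set whenever $\operatorname{diam}\Gamma_n\le12R$. This at most doubles the error for large $n$, since such an estimate has vanishing area. We now choose an event $E$ with $P_0(E)\ge p_0/4$ on which the modified estimate contains both or neither of $x$ and $x-w$.

- If $P_0(O_R^*)\ge p_0$, take $E=O_R^*$. A cluster of diameter above $12R$ then lies outside the circuit and misses the segment from $x$ to $x-w$. This settles both $\Gamma_n$ and $\Gamma_n^+$.
- Otherwise $P_0(O_R)\ge p_0$. For $\Gamma_n^+$, take $E=O_R$. A cluster of diameter above $12R$ either contains the circuit, in which case both pixels lie in $\Gamma_n^+$, or lies outside the circuit and misses the segment.
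- For $\Gamma_n$ in this second case, take $E=O_R\cap E_x\cap E_{x-w}$ if $P_0(E_x)\ge1/2$. The two pixels are then in one cluster. If $P_0(E_x)<1/2$, take $E=E_x^c\cap E_{x-w}^c$. Both are then in clusters of diameter below $12R$. In either case Harris's inequality bounds $P_0(E)$.

*Step 3: change of measure.* Let $\Xi$ be the set of vertices in $B(7R)$, primal or dual according to the rare type, within distance $1$ of the horizontal axis or of $\partial B(R)$. Explore edge by edge the rare clusters in $B(7R)$ that meet $\Xi$. To inspect an edge, reveal the responses within distance $D+1$ of it.

This exploration determines $E$. Indeed, a rare circuit around $B(R)$ meets the axis. A circuit of the other type exists exactly when no rare path crosses the annulus from $\partial B(R)$. Finally, $E_y$ is determined by the open cluster of $y$, and equally by the closed dual circuits around $y$, which cross the axis.

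At most $ARR'$ pixels lie within distance $R'$ of $\Xi$. By (4.4), any other pixel is revealed with $P_0$-probability at most $A(D/R)^a$. So the expected number of revealed pixels under $P_0$ is at most $AR^2(D/R)^a$. At each of them $|m-\lambda|\le A(R/N)^{1/r}$. By the chain rule, the relative entropy of the exploration record is

$$\frac1{2\sigma^2}\sum_y P_0\{y\text{ is revealed}\}\,(m(y/N)-\lambda)^2\le A\,n\,t_n^{2+2/r}(h/t_n)^a=A .$$

Now (4.2) gives $P(E)\ge c$. By Lemma 4.1, the error is at least of order $t_n\ge h$. $\diamondsuit$

**Proof of Theorem 3.2:** Let $m_0$ be (3.1) with $M=0$. It satisfies Assumption 1. For the same noise, every set accepted under $m_0$ is accepted under $m$, so the proof of Lemma 4.2 applies to $m$. Put $\tau=n^{-r/(2+dr)}$. By that lemma we may assume $h<\tau/(8\sqrt d)$. Put $R=\lceil N\tau\rceil$ and $t=R/N$.

Let $E_y$ now be the event that an open path joins $y$ to the boundary of $y+B(R)$. The edges in this box depend only on the responses in $y+B(2R)$. If $|\rho(y)|\le2t$, the relative entropy of these responses under $P_0$ with respect to their law under $m_0$ is at most $Ant^{d+2/r}\le A$.

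Suppose $P_0(E_y)\le1/2$. There are at least $cnt$ pixels with $t\le\rho(y)\le2t$ and $y_1\le0.4N$, and $m=m_0$ near them. By (4.2), with probability at least $c$ a proportion $c$ of them lie in clusters of diameter below $2R$. Either $\Gamma_n$ misses all of those, or it is itself such a cluster and has vanishing volume. In both cases the error is at least $ct$.

Suppose $P_0(E_y)>1/2$. Put $w=Re_1$ and fix $x\in W(w)$. Consider the event that an open path in $x+B(R)$ joins $x$ to the face containing $x-w$. By symmetry its $P_0$-probability is at least $1/(4d)$. By (4.2) and monotonicity, its probability under $m$ is at least some $c_1>0$ that does not depend on $M$. Such a path crosses the box

$$U=\{z\in x+B(R):z_1\le x_1-R/2\}$$

in the first coordinate direction. We show that, for large $M$, all open crossings of $U$ in this direction are joined to $x-w$, except with probability $c_1/2$. Lemma 4.1 then gives the theorem.

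On $U$ we have $\rho\ge t/2-3\alpha\sqrt d\,t\ge t/4$. Hence $m\ge\lambda+M$ on every tiny set meeting $U$. Take $S\in\mathcal S$ containing $0$ and $e_1$. If the edges $\{y,y+e_1\}$ of $U$ are closed for all $y$ in a set $I$, then

$$\sum_{y\in I}\sum_{z\in S+y}\varepsilon_z\le-M|I||S|/\sigma .$$

The left side has variance $\|\mathbf 1_I*\mathbf 1_S\|_2^2\le|I||S|^2$. The other directions are symmetric, and among any $j$ edges at least $j/d$ are parallel. Thus any $j$ given edges of $U$ are all closed with probability at most $\exp\{-M^2j/(2d\sigma^2)\}$.

If some open crossing is not joined to $x-w$ within $U$, a minimal edge cut $\Pi$ of $U$, consisting of closed edges, separates them. Unit squares generate the cycles of $U$. Therefore $\Pi$ is connected when edges of a common unit square are regarded as adjacent (see [14]).

Let $j=|\Pi|$, so that $\Pi$ lies in a cube of side $2j$. If $j<R/8$, the part of $U$ outside this cube is connected and meets the crossing, so $x-w$ lies in the cube. If $j\ge R/8$, all of $U$ lies within distance $Aj$ of $x-w$. In both cases $\Pi$ is a connected set of $j$ edges within distance $Aj$ of $x-w$, and there are at most $A^j$ such sets. The failure probability is therefore at most

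$$\sum_{j\ge1}A^j\exp\{-M^2j/(2d\sigma^2)\},$$

which is below $c_1/2$ for large $M$. $\diamondsuit$
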